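# A Linear-Fractional Decision Rule Approach and an Approximability Dichotomy for Robust Optimization Problems with Random Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which forms of random recourse allow adaptive robust linear optimization to be approximated in polynomial time. Quality is measured by the factor by which the support must be enlarged before the approximation does as well as the best fully adaptive policy. Piecewise polynomial decision rules admit no finite factor. We study linear-fractional rules, which are computed by one linear program. If each of the $S$ uncertain parameters enters through a rank-one matrix, they attain the factor $4S$ for any number of stages and arbitrary problem data. We then prove a dichotomy. For every fixed nonzero pattern through which groups of parameters enter the constraints, there are two possibilities. Either these rules attain a factor $O(S)$ and $S^{1-\varepsilon}$ is NP-hard, or even exponential factors are NP-hard. An explicit algebraic condition decides between them. For two-stage data-driven problems, we also obtain bounds of order $N^{-1/2}$ on out-of-sample performance and suboptimality.

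## 1 Introduction

An adaptive optimization problem has *random recourse* if uncertain coefficients multiply its wait-and-see decisions. Uncertain prices, yields and returns all produce such terms. Under fixed recourse, linear decision rules give a tractable conservative approximation. Under random recourse, finding the best linear rule is itself intractable [5].

Most existing schemes therefore approximate a decision rule problem. Semidefinite approximations of linear rules appear in [4, 5], and copositive reformulations in [20]. Fan and Hanasusanto [11] combine copositive programming with piecewise rules to treat two-stage distributionally robust optimization (DRO). They prove that their optimal value bounds the out-of-sample cost, and they ask for other partitions and for a multistage extension. These results do not bound the loss relative to the fully adaptive optimum.

Bounds of that kind are known for special structures, notably packing constraints [1, 6] and constraint-wise uncertainty [16]. Among recent works, [17] classifies the exact complexity of two-stage problems with a fixed recourse matrix, and [18] describes the nonlinear form of optimal policies under random recourse. We know of no result that says when random recourse with arbitrary data can be approximated efficiently. This paper answers that question. Its contributions are the following.

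1. We prove that linear-fractional decision rules are within a factor $4S$ of fully adaptive policies under rank-one uncertainty. The bound holds for any horizon and needs no sign, boundedness, Slater or complete recourse assumption.
2. We classify all uncertainty patterns. Unless P = NP, the only obstruction to approximation is a pattern's ability to imitate one parameter that multiplies two different decisions in two different constraints. In its absence our rules attain a linear factor, and the exponent is optimal.
3. We give a polynomial-size linear program for two-stage data-driven problems with a Conditional Value-at-Risk (CVaR) objective. Its solutions are feasible on the whole support and satisfy an oracle inequality.

Several ingredients come from other fields. Replacing multiplicative uncertainty by a virtual additive disturbance of optimized size is a technique from robust predictive control; see Chen, Preciado, Morari and Matni [8]. Our contribution there is the comparison with unrestricted policies. For square linear systems, Rump [19] estimated the componentwise distance to singularity within a linear factor, and Zhang [21] obtained the sharp constant from Ball's plank theorem [2]. We use the same theorem, in a setting with inequalities, free decisions and several stages. Fu [13] and Fu and Dasgupta [14] showed that repeated real parameters make the structured singular value inapproximable, which is the prototype of our hard case. We show that every other obstruction reduces to this one.

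Section 2 introduces the rules and proves their guarantee. Section 3 proves the dichotomy, Section 4 treats data-driven problems, and Section 5 gives examples. Section 6 concludes.

### 1.1 Notation and terminology

We write $[n]=\{1,\dots,n\}$ and $t^+=\max\{t,0\}$, and $\mathbf e_i$ denotes a standard basis vector. Polyhedra may be unbounded. We use freely that linear images of polyhedra are polyhedra and that two disjoint nonempty polyhedra can be strictly separated.

A *pattern* is a linear map $E(\xi)=\sum_{k\in[d]}\xi_kE_k$ from $\mathbb R^d$ to $\mathbb R^{p\times q}$. For $a\in\mathbb R^p$ and $z\in\mathbb R^q$ we put
$$B(a,z)=(a^\top E_kz)_{k\in[d]},\qquad h(a,z)=\|B(a,z)\|_1=\max_{\|\xi\|_\infty\le1}a^\top E(\xi)z .$$

## 2 Multistage Robust Optimization with Decision Rules

Each coordinate of the decision $y\in\mathbb R^n$ belongs to one of the stages $0,\dots,T$. The stage-0 coordinates form the here-and-now decision $x\in\mathbb R^{n_0}$, and $T=1$ is the two-stage case. The uncertain vector consists of blocks $\xi_j\in\mathbb R^{d_j}$, $j\in[J]$. Its support is $\Xi=[-1,1]^S$, where $S=\sum_jd_j$. Block $j$ has a pattern $E_j$ with values in $\mathbb R^{p_j\times q_j}$ and is revealed at stage $t_j\in[T]$. Each stage in $[T]$ reveals at least one block. The $L$ constraints are
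$$Wy+\sum_{j\in[J]}U_jE_j(\xi_j)V_jy\ \ge\ b. \tag{1}$$
The data $W,U_j,V_j,b$ are arbitrary, except that $V_jy$ involves only coordinates of stage at most $t_j$. Uncertain right-hand sides are modeled by a coordinate fixed to one, and uncertain costs by an epigraph variable.

A policy $y(\xi)$ is *nonanticipative* if its stage-$t$ coordinates depend only on the blocks with $t_j\le t$. Let $\mathcal F(\rho)$ be the set of all $x$ that extend to a nonanticipative policy satisfying (1) on $\rho\Xi$, and let
$$\mathrm{OPT}(\rho)=\inf\{c^\top x:\ x\in\mathcal X\cap\mathcal F(\rho)\}.$$
The set $\mathcal X$ holds any further restrictions on $x$. We want to solve the problem with $\rho=1$, and we measure conservatism as in [4].

**Definition 1** (Tightness factor). A set $\hat{\mathcal F}$ has tightness factor $\rho$ if $\mathcal F(\rho)\subseteq\hat{\mathcal F}\subseteq\mathcal F(1)$.

Optimizing over $\hat{\mathcal F}$ then gives a value between $\mathrm{OPT}(1)$ and $\mathrm{OPT}(\rho)$, for every $c$ and $\mathcal X$. The usual decision rules have no such guarantee, even with one parameter.

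**Example 1.** Fix $\rho\ge1$ and minimize $x$ subject to $x\ge|(1+\xi/(2\rho))y(\xi)-1|$. Then $\mathrm{OPT}(\rho)=0$. Suppose that $y$ has $K$ polynomial pieces of degree at most $D$. Among $K(D+1)+1$ fixed points of $\Xi$, some $D+2$ share a piece. The residual on that piece is a polynomial of degree at most $D+1$ that equals $-1$ at $-2\rho$. By Lagrange interpolation, $x$ is bounded below by a positive number depending only on $K$, $D$ and $\rho$.

### 2.1 The decision rule framework

We expand each $V_jy$ in a possibly redundant coordinate system.

**Definition 2** (Frame). A *frame* for a pattern $E$ is a spanning family $g_1,\dots,g_M$ of $\mathbb R^q$. For $\kappa\ge 1$, it is a *$\kappa$-frame* if for all $a$ and $z$ there is $\lambda\in\mathbb R^M$ with
$$z=\sum_i\lambda_ig_i,\qquad \sum_i|\lambda_i|\,h(a,g_i)\le\kappa\,h(a,z). \tag{2}$$

Fix a frame $(g_{ji})_{i\in[M_j]}$ for each block and write $V_jy=\sum_i\lambda_{ji}g_{ji}$. For a triple $\pi=(j,i,k)$, put
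$$\xi_\pi=\xi_{jk},\qquad \lambda_\pi=\lambda_{ji},\qquad u_\pi=U_jE_{jk}g_{ji}.$$
There are $m=\sum_jd_jM_j$ triples, and the uncertain term in (1) equals $\sum_\pi\xi_\pi\lambda_\pi u_\pi$.

We replace each product $\xi_\pi\lambda_\pi$ by a virtual disturbance $r_\pi\eta_\pi$. Here $\eta$ ranges over $H=[-1,1]^m$ and the amplitude $r_\pi$ is optimized. Every variable attached to block $j$ is assigned stage $t_j$. An affine map of $\eta$ is *causal* if its stage-$t$ components depend only on coordinates of $\eta$ of stage at most $t$. We seek $r\ge0$ and causal affine maps $y(\eta)$ and $\lambda(\eta)$ such that, for all $\eta\in H$ and all $j$ and $\pi$,
$$Wy(\eta)+\sum_\pi r_\pi\eta_\pi u_\pi\ge b,\qquad V_jy(\eta)=\sum_i\lambda_{ji}(\eta)g_{ji},\qquad|\lambda_\pi(\eta)|\le r_\pi. \tag{3}$$

Let $\mathcal F^{\rm LFR}$ be the set of stage-0 parts of solutions of (3). An inequality $\alpha_0+\alpha^\top\eta\ge0$ holds on $H$ exactly when $\alpha_0\ge\|\alpha\|_1$. Hence $\mathcal F^{\rm LFR}$ is the projection of a polyhedron of size polynomial in $n$, $L$ and $m$.

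**Proposition 1.** *For any frames, $\mathcal F^{\rm LFR}\subseteq\mathcal F(1)$.*

*Proof.* Write $(\lambda_\pi(\eta))_\pi=\lambda^0+\Lambda\eta$. By (3), row $\pi$ satisfies $|\lambda^0_\pi|+\|\Lambda_\pi\|_1\le r_\pi$. Let $D(\xi)$ be the diagonal matrix with entries $\xi_\pi/r_\pi$, taken as zero when $r_\pi=0$. If $\|\xi\|_\infty<1$, then $\eta\mapsto D(\xi)(\lambda^0+\Lambda\eta)$ maps $H$ into itself and is a contraction. Its fixed point is
$$\eta(\xi)=\big(I-D(\xi)\Lambda\big)^{-1}D(\xi)\lambda^0\in H. \tag{4}$$
It satisfies $r_\pi\eta_\pi=\xi_\pi\lambda_\pi(\eta)$ for all $\pi$; when $r_\pi=0$, both sides vanish. Substitution in (3) shows that $y(\eta(\xi))$ satisfies (1). Causality makes $\Lambda$ block lower triangular with respect to the stages, so this policy is nonanticipative.

On the boundary of $\Xi$, define $\eta(\xi)=\lim_{\sigma\uparrow1}\eta(\sigma\xi)$. The limit exists because $\eta(\sigma\xi)$ is a bounded rational function of $\sigma\in[0,1)$. Feasibility and nonanticipativity pass to the limit. ∎

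We call $y(\eta(\xi))$ a *linear-fractional rule* (LFR).

### 2.2 Analysis of a single stage

**Lemma 1** (Ball [2, Theorem 2]). *Let $\phi_i$ be finitely many linear functionals of norm one on a finite-dimensional real normed space. Let $c_i\in\mathbb R$, and let $w_i>0$ sum to one. Then some $f$ in the unit ball satisfies $|\phi_i(f)-c_i|\ge w_i$ for all $i$.*

**Lemma 2.** *For all $\gamma,\alpha^0\in\mathbb R^m$ and $C\in\mathbb R^{m\times m}$, there is $f$ with $\|f\|_1\le1$, $\gamma^\top f\ge0$ and*
$$|\alpha^0_\pi+(Cf)_\pi|\ge\frac{|C_{\pi\pi}|}{2m}\qquad\forall\pi .$$

*Proof.* Apply Lemma 1 in $\ell_1^m$ with equal weights. Use each nonzero row $C_\pi$ twice, with targets $\pm\alpha^0_\pi$, after dividing by $\|C_\pi\|_\infty$. We obtain $f$ with $|(Cf)_\pi\pm\alpha^0_\pi|\ge\|C_\pi\|_\infty/(2m)$ for both signs and all $\pi$. Thus $f$ and $-f$ both satisfy the displayed inequalities, and one of them has a nonnegative inner product with $\gamma$. ∎

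The next lemma turns feasibility in each separate scenario into an affine response to the virtual disturbances.

**Lemma 3.** *Suppose that all frames are $\kappa$-frames, and let $\rho>0$. Let $P$ be a polyhedron with linear maps $w_j:P\to\mathbb R^{p_j}$ and $z_j:P\to\mathbb R^{q_j}$. Assume that for each $\xi\in\kappa\rho\Xi$, some $v\in P$ satisfies $w_j(v)=E_j(\xi_j)z_j(v)$ for all $j$. Let $\hat P$ be the set of all $(v,\lambda,\omega,s)$ with*
$$v\in P,\qquad z_j(v)=\sum_i\lambda_{ji}g_{ji},\qquad w_j(v)=\sum_{i,k}\omega_{jik}E_{jk}g_{ji},\qquad|\lambda_\pi|\le s_\pi .$$
*Then there is an affine map from $H$ to $\hat P$ whose components satisfy*
$$2m\,\omega_\pi(\eta)=\rho\,s_\pi(0)\,\eta_\pi\qquad\forall\pi. \tag{5}$$

*Proof.* We may restrict $P$ to the points at which each $w_j(v)$ lies in the span of the vectors $E_{jk}g_{ji}$, since this preserves the hypothesis. Every $v\in P$ then extends to a point of $\hat P$.

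*Step 1.* We show that for each $\alpha\in\mathbb R^m$, some point of $\hat P$ satisfies
$$\alpha^\top\omega\ge\rho\sum_\pi|\alpha_\pi|s_\pi. \tag{6}$$
Consider the linear map $\omega\mapsto(\sum_{i,k}\omega_{jik}E_{jk}g_{ji})_j$. If $\alpha$ is not orthogonal to its kernel, we obtain (6) by moving $\omega$ along the kernel. Otherwise $\alpha_{jik}=a_j^\top E_{jk}g_{ji}$ for some vectors $a_j$. Put
$$\psi(v,\xi)=\sum_ja_j^\top\big(w_j(v)-E_j(\xi_j)z_j(v)\big).$$

We claim that some $v\in P$ has $\psi(v,\xi)\ge0$ at every vertex $\xi$ of $\kappa\rho\Xi$. If not, the polyhedron of vectors $(\psi(v,\xi))_{\xi\text{ vertex}}$ misses the nonnegative orthant. Strict separation gives a convex combination $\bar\xi$ of the vertices with $\psi(v,\bar\xi)<0$ for all $v\in P$. This contradicts the hypothesis at $\bar\xi$.

For this $v$, choose each $\lambda_j$ by (2) for the pair $(a_j,z_j(v))$, set $s_\pi=|\lambda_\pi|$, and take any admissible $\omega$. Then
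$$\alpha^\top\omega=\sum_ja_j^\top w_j(v)\ge\kappa\rho\sum_jh_j(a_j,z_j(v))\ge\rho\sum_{j,i}|\lambda_{ji}|h_j(a_j,g_{ji})=\rho\sum_\pi|\alpha_\pi|s_\pi .$$

*Step 2.* Write $\hat P=\{\hat v:A\hat v\ge\hat b\}$ and define the polyhedron
$$\mathcal A=\{(\hat v,f,Q):\ A(\hat v+Q\eta)\ge(1+f^\top\eta)\hat b\ \ \forall\eta\in H\}.$$
It contains $(\hat v,f,\hat vf^\top)$ whenever $\hat v\in\hat P$ and $\|f\|_1\le1$. Let $\omega$ and $s$ denote the components of $\hat v$, and let $Q_\omega$ consist of the rows of $Q$ that belong to $\omega$. Define the linear map
$$\Phi(\hat v,f,Q)=\Big(f,\ \omega,\ Q_\omega-\frac{\rho}{2m}\operatorname{diag}(s)\Big).$$
If $\Phi$ vanishes at a point of $\mathcal A$, then $\eta\mapsto\hat v+Q\eta$ is the required map.

Otherwise we strictly separate the origin from the polyhedron $\Phi(\mathcal A)$. This gives $(\gamma,\alpha^0,C)$ such that
$$\gamma^\top f+(\alpha^0+Cf)^\top\omega-\frac{\rho}{2m}\sum_\pi C_{\pi\pi}s_\pi<0$$
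for all $\hat v\in\hat P$ and $\|f\|_1\le1$. Choose $f$ by Lemma 2, and then choose $\hat v$ by Step 1 with $\alpha=\alpha^0+Cf$. Since $s\ge0$, the left-hand side is nonnegative, a contradiction. ∎

### 2.3 Tightness of the approximation

Applying Lemma 3 stage by stage would produce a multi-affine policy of exponential size. We show that its first-order terms suffice, and that the losses of the stages add rather than multiply.

**Theorem 1** (Tightness). *If all frames are $\kappa$-frames, then*
$$\mathcal F(4\kappa m)\subseteq\mathcal F^{\rm LFR}\subseteq\mathcal F(1).$$

*Proof.* The second inclusion is Proposition 1. For the first, fix $\rho>0$. Call a causal affine map $\eta\mapsto(y,\lambda,\omega,s)(\eta)$ a *certificate* if it satisfies (5) and, throughout $H$,
$$Wy+\sum_\pi\omega_\pi u_\pi\ge b,\qquad V_jy=\sum_i\lambda_{ji}g_{ji},\qquad|\lambda_\pi|\le s_\pi. \tag{7}$$
We prove by induction on $T$, for all instances, that every $x\in\mathcal F(\kappa\rho)$ is the stage-0 part of a certificate. For $T=0$, the constant map $y=x$ is one.

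Let $T\ge1$. Split $\eta=(\eta^1,\eta')$ into the $m_1$ coordinates of stage 1 and the $m'=m-m_1$ later ones. Given vectors $w_j$ for the stage-1 blocks, form a *residual instance* as follows. Delete these blocks, replace $b$ by $b-\sum_{t_j=1}U_jw_j$, and merge stage 1 into stage 0. Its certificates satisfy (5) with $m'$ in place of $m$.

Let $P$ be the set of pairs consisting of $(w_j)_{t_j=1}$ and the coefficients of a residual certificate whose stage-0 part extends $x$. All conditions are linear in these variables, so $P$ is a polyhedron. For $t_j=1$, the vector $z_j=V_jy$ does not depend on $\eta'$ and is a linear function on $P$.

Take a policy that witnesses $x\in\mathcal F(\kappa\rho)$. Fix any values of the stage-1 blocks in the enlarged support, and put $w_j=E_j(\xi_j)V_jy(\xi)$. The rest of the policy is feasible for the residual instance on its enlarged support. By induction, $P$ contains a point with $w_j=E_j(\xi_j)z_j$. Hence Lemma 3 applies to $P$ and the stage-1 blocks.

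The lemma gives stage-1 variables $(\lambda,\omega,s)$ and a residual certificate, all affine in $\eta^1$. Evaluating that certificate at $\eta'$ yields a vector $G(\eta^1,\eta')=(y,\lambda,\omega,s)$. This vector satisfies (7) and is affine in each argument separately. Consider the map
$$\eta\ \longmapsto\ \frac{m_1}{m}\,G(\eta^1,0)+\frac{m'}{m}\,G(0,\eta').$$
It is affine and causal, has stage-0 part $x$, and equals $G(0,0)$ at the origin. It satisfies (7) by convexity.

It remains to check (5). If $\pi$ has stage 1, then $\omega_\pi$ equals $\rho s_\pi(0)\eta_\pi/(2m_1)$ in $G(\eta^1,0)$ and vanishes in $G(0,\eta')$. If $\pi$ has a later stage, then $\omega_\pi$ vanishes in $G(\eta^1,0)$ and equals $\rho s_\pi(0)\eta_\pi/(2m')$ in $G(0,\eta')$. In both cases the weights give (5), which completes the induction.

Finally, take $\rho=4m$ and $r_\pi=2s_\pi(0)$. Then $\omega_\pi(\eta)=r_\pi\eta_\pi$ and
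$$|\lambda_\pi(\eta)|\le s_\pi(\eta)=2s_\pi(0)-s_\pi(-\eta)\le r_\pi .$$
Thus the certificate solves (3). ∎

The scalar pattern $E(\xi)=\xi$ has the 1-frame $g_1=1$, which gives the following.

**Corollary 1.** *If every uncertain parameter has a coefficient matrix of rank one in (1), then linear-fractional rules have tightness factor $4S$.*

Two extensions are immediate. For a support $\Xi'$ with $\sigma\Xi\subseteq\Xi'\subseteq\Xi$, the same linear program has factor $4\kappa m/\sigma$. For $T=1$, dividing $\Xi$ into $k^S$ equal cubes and using one rule on each reduces the factor to $1+(4\kappa m-1)/k$, because recentering a cube changes only $W$.

## 3 An Approximability Dichotomy

Theorem 1 applies to every pattern that has a $\kappa$-frame. We now show that all other patterns are inapproximable.

**Definition 3** (Tame and wild patterns). A pattern is *wild* if for every $\varepsilon>0$ there are $a_1,a_2,z_1,z_2$ with
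$$\|B(a_1,z_2)\|_1+\|B(a_2,z_1)\|_1+\|B(a_2,z_2)-B(a_1,z_1)\|_1<\varepsilon\|B(a_1,z_1)\|_1. \tag{8}$$
Otherwise it is *tame*.

Condition (8) says that the $2\times2$ pattern $(a_i^\top E(\xi)z_k)_{i,k}$ is close to one parameter times the identity matrix. Wildness is a first-order statement over the reals, so it is decidable for rational patterns. We use tameness in the following form.

**Lemma 4.** *Let $E$ be tame. Suppose that along sequences of vectors $a,a',z,z'$ we have $B(a,z)\to0$, $B(a',z)\to e$ and $B(a,z')\to-e$, while $B(a',z')$ stays bounded. Then $e=0$.*

*Proof.* For $\mu>0$, put $a_1=a'$, $a_2=\mu a$, $z_1=z$ and $z_2=-z'/\mu$. The left-hand side of (8) has upper limit $O(1/\mu)$, and the right-hand side tends to $\varepsilon\|e\|_1$. If $e\ne0$, then (8) is solvable for every $\varepsilon>0$. ∎

**Lemma 5.** *If $E$ is tame, then only finitely many subspaces occur as kernels $K(a)=\{z:B(a,z)=0\}$.*

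*Proof.* Every semialgebraic set is a finite union of connected smooth manifolds [7, Proposition 2.9.10]. So $\mathbb R^p$ is a finite union of such manifolds, with $\dim K(a)$ constant on each. Along a smooth path $a(t)$ in one of them, the orthogonal projector $\Pi(t)$ onto $K(a(t))$ is smooth.

For $z(t)=\Pi(t)z_0$ we have $B(a,z)=0$, and hence $B(\dot a,z)+B(a,\dot z)=0$. Lemma 4, applied to constant sequences, gives $B(a,\dot z)=0$. As $z_0$ is arbitrary, $\Pi\dot\Pi=\dot\Pi$, and by transposition $\dot\Pi\Pi=\dot\Pi$. Differentiating $\Pi^2=\Pi$ now gives $2\dot\Pi=\dot\Pi$. Thus $K(a)$ is constant on each manifold. ∎

The next statement is an analogue of Gauss's lemma: for a tame pattern, lowest-order terms cannot cancel.

**Lemma 6.** *Let $E$ be tame, and let $a(t)=\sum_{i\ge0}a_it^i$ and $z(t)=\sum_{k\ge0}z_kt^k$ converge near zero. If*
$$\gamma=\inf\{i+k:\ B(a_i,z_k)\ne0\}$$
*is finite, then $t^{-\gamma}B(a(t),z(t))$ has a nonzero limit as $t\to0$.*

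*Proof.* Put $c_i=B(a_i,z_{\gamma-i})$ for $0\le i\le\gamma$, and let $\partial=t\,d/dt$. For all integers $r,s\ge0$, with the convention $0^0=1$,
$$t^{-\gamma}B(\partial^ra,\partial^sz)\longrightarrow\sum_ii^r(\gamma-i)^sc_i .$$
The $c_i$ are not all zero and Vandermonde matrices are invertible. Hence there is a least $l\ge0$ with $e:=\sum_ii^lc_i\ne0$.

Suppose that $l\ge1$, and apply Lemma 4 to the vectors $t^{-\gamma}\partial^{l-1}a$, $t^{-\gamma}\partial^la$, $z$ and $\partial z$. By the display, the four products in that lemma tend to $0$, $e$, $-e$ and a finite vector. This forces $e=0$, a contradiction. Therefore $l=0$. ∎

**Proposition 2.** *Every tame pattern has a $\kappa$-frame for some finite $\kappa$.*

*Proof.* By Lemma 5, the intersections of kernels form a finite family of subspaces, which includes $K(0)=\mathbb R^q$. For each chain in this family, fix a basis of $\mathbb R^q$ that contains a basis of every member of the chain. We show that the union of these finitely many bases is a $\kappa$-frame. Define
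$$\varphi(a,z)=\min_{\mathcal B}\sum_{g\in\mathcal B}|\lambda_g(z)|\,h(a,g),$$
where $\mathcal B$ runs over the chosen bases and $\lambda_g(z)$ are the coordinates of $z$ in $\mathcal B$. It suffices to prove that $\varphi\le\kappa h$ for some $\kappa$.

Suppose that no $\kappa$ works. By homogeneity and compactness, the semialgebraic set
$$\{(a,z,\tau):\ \|a\|_2=\|z\|_2=1,\ \tau>0,\ h(a,z)<\tau\varphi(a,z)\}$$
has a point with $\tau=0$ in its closure. By the curve selection lemma [7, Proposition 8.1.13], there is a real-analytic curve that starts at this point and lies in the set for small $t>0$. Along it,
$$h(a(t),z(t))<\tau(t)\,\varphi(a(t),z(t)),\qquad\tau(t)\to0. \tag{9}$$

Expand $a(t)$ and $z(t)$, and define $\gamma$ as in Lemma 6. Consider the chain $K_0=\mathbb R^q$, $K_i=\bigcap_{l<i}K(a_l)$, and let $\mathcal B$ be its basis. For $g\in\mathcal B$ put $\nu(g)=\inf\{i:B(a_i,g)\ne0\}$. Then $K_i$ is spanned by the $g\in\mathcal B$ with $\nu(g)\ge i$. Moreover, $h(a(t),g)=O(t^{\nu(g)})$, and this function vanishes if $\nu(g)=\infty$.

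If $\gamma=\infty$, every $z_k$ lies in $\bigcap_iK_i$. Then $\varphi(a(t),z(t))=0$, which contradicts (9).

If $\gamma<\infty$, then $z_k\in K_{\gamma-k}$ for $k\le\gamma$. Hence $\lambda_g(z_k)\ne0$ implies $k+\nu(g)\ge\gamma$, and so $\varphi(a(t),z(t))=O(t^\gamma)$. By (9), $h(a(t),z(t))=o(t^\gamma)$, which contradicts Lemma 6. ∎

We call a factor $\rho$ *NP-hard* if it is NP-hard to distinguish instances with $\mathcal F(1)=\emptyset$ from instances with $\mathcal F(\rho)\ne\emptyset$. Any method that computes a value between $\mathrm{OPT}(1)$ and $\mathrm{OPT}(\rho)$ makes this distinction, whether or not it uses decision rules.

**Proposition 3.** *Fix a nonzero rational pattern $E$, and consider two-stage instances with $J$ blocks of this pattern.*

*(i) The factor $J^{1-\varepsilon}$ is NP-hard for every fixed $\varepsilon\in(0,1)$.*

*(ii) If $E$ is wild, the factor $2^{J^c}$ is NP-hard for every fixed $c\in\mathbb N$.*

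*Proof.* The reductions are given in Appendix A. ∎

**Theorem 2** (Dichotomy). *Fix a nonzero rational pattern $E$, and consider rational instances of (1) with $J$ blocks of this pattern and polyhedral $\mathcal X$.*

*(i) If $E$ is tame, then linear-fractional rules are computable in polynomial time and have tightness factor $C_EJ$ for any number of stages. The constant $C_E$ depends only on $E$. The factor $J^{1-\varepsilon}$ is NP-hard already for two stages.*

*(ii) If $E$ is wild, then the factor $2^{J^c}$ is NP-hard for every fixed $c$, already for two stages.*

*Proof.* The hardness statements are Proposition 3. If $E$ is tame, Proposition 2 gives a $\kappa$-frame with $M$ vectors, where we may take $\kappa$ to be an integer. Theorem 1 then gives $C_E=4\kappa dM$.

Being a $\kappa$-frame is a first-order condition with rational coefficients. By the Tarski–Seidenberg principle [7], the frame can be chosen with real algebraic entries. Thus (3) is a linear program over a fixed real number field, and such programs are solvable in polynomial time [3]. ∎

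Since $S=dJ$, the factor in (i) is linear in $S$. The same proof covers instances that mix finitely many tame patterns.

## 4 Out-of-Sample Performance Guarantees

Let $T=1$, let all frames be $\kappa$-frames, and put $\rho=4\kappa m$. One second-stage coordinate $y_{\rm c}$ represents the recourse cost. Let $Z(x,\xi)$ be its infimum subject to (1), and assume that $Z>-\infty$. We observe independent samples $\hat\xi_1,\dots,\hat\xi_N$ from an unknown distribution $\mathbb P^\star$ on $\Xi$, with empirical distribution $\hat{\mathbb P}$. For $\delta\in(0,1]$, the true CVaR objective is
$$\mathcal C(x)=c^\top x+\inf_{\theta}\Big\{\theta+\tfrac1\delta\,\mathbb E_{\mathbb P^\star}(Z(x,\xi)-\theta)^+\Big\}.$$

Add to (1) a stage-0 variable $\tau$ and the constraint $y_{\rm c}\le\tau$. Let $\mathcal G$ be the set $\mathcal F^{\rm LFR}$ of the enlarged instance. Theorem 1 gives
$$\sup_{\rho\Xi}Z(x,\cdot)\le\tau\ \Longrightarrow\ (x,\tau)\in\mathcal G\ \Longrightarrow\ \sup_\Xi Z(x,\cdot)\le\tau. \tag{10}$$
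We solve
$$\mathrm{VAL}_N=\inf_{x\in\mathcal X,\ (x,\tau)\in\mathcal G,\ \theta\le\tau}\ c^\top x+\theta+\frac1\delta\Big(\mathbb E_{\hat{\mathbb P}}(Z(x,\xi)-\theta)^++\epsilon(\tau-\theta)\Big). \tag{11}$$
For polyhedral $\mathcal X$, one copy of the recourse variables per sample makes this a linear program of polynomial size.

Problem (11) conservatively approximates DRO over the distributions on $\Xi$ whose cost tail probabilities are within $\epsilon$ of the empirical ones. A similar blend of empirical and worst-case costs appears in [15], and ambiguity sets tailored to the loss are studied in [12]. The new ingredient is (10), which makes the worst-case term computable at a controlled loss.

**Lemma 7.** *For $\beta\in(0,1)$, let*
$$\epsilon=\sqrt{\frac{32}{N}\Big((n_0+1)\ln(2^{L+3}N)+\ln\frac8\beta\Big)}.$$
*With probability at least $1-\beta$, we have $|\mathbb P^\star(Z(x,\xi)>t)-\hat{\mathbb P}(Z(x,\xi)>t)|\le\epsilon$ for all $x$ and $t$.*

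*Proof.* For fixed $\xi$, the set $\{(x,t):Z(x,\xi)\le t\}$ is the projection of a polyhedron with $L+1$ inequalities. It is described by one inequality per extreme ray of the projection cone. These rays are determined by their supports, so there are at most $2^{L+1}$ of them.

Any $N$ points therefore give $k\le2^{L+1}N$ affine functions of $(x,t)$. These have at most $(2k+1)^{n_0+1}\le(2^{L+3}N)^{n_0+1}$ sign patterns, which bounds the shatter coefficient $s_N$ of the events $\{Z(x,\xi)>t\}$. The Vapnik–Chervonenkis inequality [10, Theorem 12.5] bounds the failure probability by $8s_N\exp(-N\epsilon^2/32)\le\beta$. ∎

**Theorem 3** (Finite sample guarantee). *Choose $\epsilon$ as in Lemma 7, and put $\Delta(x)=\sup_{\rho\Xi}Z(x,\cdot)-\inf_\Xi Z(x,\cdot)$. Every feasible solution of (11) has feasible recourse on all of $\Xi$. With probability at least $1-\beta$, every feasible solution has objective value at least $\mathcal C(x)$, and*
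$$\mathrm{VAL}_N\le\inf_{x\in\mathcal X:\ \Delta(x)\text{ finite}}\Big\{\mathcal C(x)+\frac{2\epsilon}{\delta}\Delta(x)\Big\}.$$

*Proof.* The first claim follows from (10). For feasible $(x,\tau,\theta)$ and any distribution $\mathbb P$ on $\Xi$,
$$\mathbb E_{\mathbb P}(Z-\theta)^+=\int_\theta^\tau\mathbb P(Z>t)\,dt .$$
On the event of Lemma 7, the true and empirical expectations thus differ by at most $\epsilon(\tau-\theta)$. This proves the second claim.

Now let $\Delta(x)$ be finite. Take $\tau=\sup_{\rho\Xi}Z(x,\cdot)$, and take $\theta\in[\inf_\Xi Z(x,\cdot),\tau]$ attaining the infimum in $\mathcal C(x)$. This triple is feasible by (10), and its objective value is at most $\mathcal C(x)+2\epsilon(\tau-\theta)/\delta$. ∎

If an optimal decision has finite $\Delta$, the suboptimality is therefore of order $(\Delta/\delta)\sqrt{n_0L/N}$ up to logarithms. The enlargement of the support then affects only the constant $\Delta$.

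## 5 Examples

**Tame patterns.** Suppose that $B(a,z)\ne0$ for all nonzero $a$ and $z$. Then $h(a,z)$ is within constant factors of $\|a\|_2\|z\|_2$. Hence $h(a_1,z_2)h(a_2,z_1)$ is within constant factors of $h(a_1,z_1)h(a_2,z_2)$, which rules out (8) for small $\varepsilon$. This covers general symmetric matrices, general Toeplitz matrices and multiplication by a complex number. Repetition of parameters alone is therefore not an obstruction.

**Wild patterns.** A single parameter with a coefficient matrix of rank at least two is wild. So is the triangular Toeplitz pattern
$$E(\xi)=\begin{pmatrix}\xi_1&\xi_2\\0&\xi_1\end{pmatrix}.$$
To see this, take $a_1=t\mathbf e_1$, $z_1=\mathbf e_1/t$ and $a_2=z_2=\mathbf e_2$, and let $t\to0$.

**The models of [11].** The network inventory, newsvendor and medical scheduling models have box supports. Each of their parameters occurs either in one cost coefficient or only on the right-hand side. Corollary 1 and Theorem 3 thus apply with $\rho=4S$. In the facility location model, a demand multiplies different decisions in different constraints, so its pattern is wild. Wildness concerns the worst instance of a pattern, and this particular model becomes rank-one when shipped quantities are used as variables.

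## 6 Conclusion

We classified the patterns of random recourse by their approximability. Unless P = NP, whenever any polynomial-time method attains a polynomial tightness factor, linear-fractional rules attain a linear one, and no method improves the exponent. These are worst-case statements, and we have not tested the rules numerically.

Two questions remain. First, Proposition 2 gives no explicit bound on the size or the constant of a frame, and such bounds would be needed for patterns that grow with the instance. Second, our multistage guarantee concerns feasibility and worst-case cost, so a multistage counterpart of Theorem 3 is still missing.

## Appendix A: Proof of Proposition 3

Both reductions are described through their Farkas alternatives. Let
$$\Gamma(\xi)=\Gamma_0+\sum_jV_j^\top E(\xi_j)^\top U_j^\top$$
have columns indexed by $0,\dots,n$. The system $y\ge0$, $\Gamma(\xi)^\top y=-\mathbf e_0$, with a dummy first-stage variable, is a two-stage instance of pattern $E$. By Farkas' lemma, it has $\mathcal F(\rho)=\emptyset$ exactly when
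$$\Gamma(\xi)\begin{pmatrix}1\\u\end{pmatrix}\ge0\quad\text{for some }\xi\in\rho\Xi\text{ and }u\in\mathbb R^n. \tag{12}$$
It therefore suffices to specify the constraints in (12).

Take a 3-SAT formula with $n$ variables and three literals per clause. Require $u\in[-1,1]^n$. For each clause, require that the three terms $\pm u_i$, signed as the literals, sum to at least $-1$. Satisfying assignments in $\{\pm1\}^n$ meet these constraints. Conversely, if a feasible $u$ has $|u_i|>1/3$ for all $i$, then its signs satisfy the formula. For an unsatisfiable formula, every feasible $u$ thus has some $|u_i|\le1/3$.

**Part (i).** Choose rational $a$ and $z$ with $h(a,z)=1$, and let $R=n^{\lceil1/\varepsilon\rceil}$. For each $i\in[n]$ and $l\in\{-R,\dots,R\}$, introduce a block $\xi_{il}$ and the constraint
$$\big(a^\top E(\xi_{il})z\big)\Big(u_i-\frac{l}{3R}\Big)=\frac23 .$$
On $\rho\Xi$, the first factor ranges over $[-\rho,\rho]$.

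If $u$ is a satisfying assignment, the second factor has modulus at least $2/3$, so (12) holds with $\rho=1$. If the formula is unsatisfiable, some second factor has modulus at most $1/(6R)$, so (12) fails for all $\rho<4R$. The number of blocks is $J=n(2R+1)$, and
$$J^{1-\varepsilon}\le3nR^{1-\varepsilon}\le3R<4R.$$

**Part (ii).** Let $R=2^{n^c}$. The solutions of (8) with $\varepsilon=1/(10R)$ form a nonempty open semialgebraic set in a fixed number of variables. In fixed dimension, cylindrical algebraic decomposition runs in polynomial time and provides rational sample points of the open cells [9]. We can therefore compute a rational solution in time polynomial in $\log R$. Rescale $a_1$ and $a_2$ so that $e=B(a_1,z_1)$ has $\|e\|_1=1$.

Introduce one block $\xi_i$ per variable, so that $J=n$. Write
$$\alpha_i=(a_1+u_ia_2)^\top E(\xi_i)z_1,\qquad\beta_i=(a_1+u_ia_2)^\top E(\xi_i)z_2,$$
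and impose $|\alpha_i-u_i|\le1/10$ and $\beta_i\ge9/10$. These constraints have the form (12). With $t_i=e^\top\xi_i$, inequality (8) gives, on $R\Xi$,
$$|\alpha_i-t_i|\le\tfrac1{10},\qquad|\beta_i-t_iu_i|\le\tfrac1{10}.$$

For a satisfying assignment $u$, take $\xi_i=u_i\operatorname{sign}(e)$. Then $t_i=u_i$, and (12) holds with $\rho=1$.

For an unsatisfiable formula, a solution of (12) with $\rho=R$ would have some $|u_i|\le1/3$. Then $|t_i|\le8/15$ and $\beta_i\le8/45+1/10<9/10$, a contradiction. Hence $\mathcal F(R)\ne\emptyset$. ∎
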